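\documentclass[final]{siamltex}

\usepackage{bm}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\mathbf{#1}}}
\newcommand{\g}[1]{{\bm{#1}}}
\newcommand{\C}[1]{{\mathcal{#1}}}

\title{A saddle point proof of the convergence rate for
Radau collocation in unconstrained optimal control\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Hager, Hou, and Rao on the local
convergence of Radau collocation for unconstrained optimal control.
As in that theorem, the optimal state and costate have $\eta+1$ continuous
derivatives, the Hamiltonian and the terminal cost have positive definite
Hessians along the solution, and the state Jacobian of the dynamics is small.
The discrete solution is obtained as a saddle point of the Lagrangian over
two small balls.
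One convexity inequality and one test function show that the saddle point
is interior and bound its error.
No linearized optimality system is inverted, and no bounds for
differentiation matrices or Lebesgue constants are assumed or quoted.
With $N$ collocation points, the sup-norm error is $O(N^{1-\eta})$ for
$\eta \ge 2$, which contains the original bound $O(N^{2-\eta})$ for
$\eta \ge 3$.
In an appendix, two other test functions remove the condition on the Jacobian
and give $O(N^{-\eta})$ under the same smoothness and convexity assumptions.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A SADDLE POINT PROOF}{RADAU COLLOCATION}

\section{Introduction}
This paper gives a short derivation of the convergence rate for a collocation
approximation to the control problem
\begin{equation}\label{P}
\begin{array}{cl}
\mbox{minimize} & C(\m{x}(1))\\
\mbox{subject to} & \dot{\m{x}}(t)=\m{f}(\m{x}(t),\m{u}(t)),
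\quad t\in[-1,1],\\
&\m{x}(-1)=\m{x}_0,
\end{array}
\end{equation}
with state $\m{x}(t)\in\mathbb{R}^n$, control $\m{u}(t)\in\mathbb{R}^m$,
and prescribed initial value $\m{x}_0$.

Write $\C{P}_N^n$ for the $\mathbb{R}^n$-valued polynomials of degree at most
$N$.
Let $-1<\tau_1<\ldots<\tau_N=1$ be the Radau points and
$\omega_1,\ldots,\omega_N$ their quadrature weights.
The weights are positive, and the quadrature is exact through degree $2N-2$.
The scheme of Garg et al.\ \cite{Garg11,Garg10} replaces (\ref{P}) by
\begin{equation}\label{D}
\begin{array}{cl}
\mbox{minimize} & C(\m{x}(1))\\
\mbox{subject to} & \dot{\m{x}}(\tau_i)=\m{f}(\m{x}(\tau_i),\m{u}_i),
\quad 1\le i\le N,\\
&\m{x}(-1)=\m{x}_0,\quad \m{x}\in\C{P}_N^n.
\end{array}
\end{equation}

Hager, Hou, and Rao \cite[Thm.~1.1]{HHR} obtained the sup-norm error bound
$O(N^{2-\eta})$ for (\ref{D}) when the optimal state and costate have
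$\eta+1\ge4$ continuous derivatives and (A2)--(A3) below hold.
They also assumed four numerically observed properties, (P1)--(P4), of the
inverses of the state and costate differentiation matrices.
Their proof applies a quantitative inverse function theorem \cite{DHV} to the
discrete optimality system.
The residual is estimated through Lebesgue constants \cite{Lebesgue}, and the
linearized system is inverted and bounded, first in a quadrature norm and then
in the sup-norm, through an auxiliary quadratic program.

Later work follows the same plan.
Control constraints and solutions in Sobolev spaces are treated in
\cite{Gauss} for Gauss points and in \cite{hp} for an $hp$ Radau scheme.
Properties (P1) and (P2) are proved in \cite{hp}, and weighted Euclidean bounds
for the Gauss and Radau integration matrices are the subject of a separate
paper by Chen, Du, Hager, and Yang \cite{CDHY}.
On a single interval, with a small Jacobian and with Lipschitz second
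derivatives of $\m{f}$ and $C$, the estimate of \cite{hp} gives
$O(N^{1/2-\eta})$ for the problems considered here.
In a different direction, Kang \cite{Kang} obtains a rate for the optimal cost
of a pseudospectral scheme for feedback linearizable systems.

Our proof uses the convexity of the discrete Lagrangian directly.
The minimax theorem provides a saddle point over a product of two balls,
centered at polynomial approximations of the continuous solution.
We show that it lies in the interior of both balls, and this gives
feasibility, local optimality, the discrete costate, and the error bound
together.
We never have to solve the discrete dynamics or a linearized system.
The centers need not be interpolants, so interpolation error estimates are not
needed either.
Beyond calculus and the quadrature facts above, the proof uses only the minimax
theorem, Jackson's theorem, and the bound $|P_k|\le1$ for Legendre polynomials.

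The ingredients have a long history.
Convexity of the Hamiltonian as a sufficient condition is due to
Mangasarian \cite{Mangasarian}.
Error estimates based on the Lagrangian and duality appear in the analysis of
Ritz--Galerkin, dual, and multiplier methods \cite{Bosarge,Hager90,HI}.
Restricting a discrete problem to a ball and then showing that the restriction
is inactive is a standard device; see, for example, \cite{ACT}.
Bounding a multiplier by a test function is the inf-sup argument of
Brezzi \cite{Brezzi}.
The contribution here is to combine these ideas for (\ref{D}), with the
multiplier also confined to a ball.

We keep the standing hypotheses of \cite{HHR}.
Let $\C{B}_\rho(\m{y})$ be the closed Euclidean ball of radius $\rho$ about
$\m{y}$.
The pair $(\m{x}^*,\m{u}^*)\in\C{C}^1\times\C{C}^0$ is a local minimizer of
(\ref{P}).
For some $\rho>0$, the function $C$ is twice continuously differentiable on
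$\C{B}_\rho(\m{x}^*(1))$, and so is $\m{f}$ on an open set containing all the
balls $\C{B}_\rho(\m{x}^*(t),\m{u}^*(t))$, $t\in[-1,1]$.
With $H(\m{x},\m{u},\g{\lambda})=\g{\lambda}\tr\m{f}(\m{x},\m{u})$, we have
\begin{equation}\label{pmp}
\dot{\g{\lambda}}^*=-\nabla_xH(\m{x}^*,\m{u}^*,\g{\lambda}^*),\quad
\g{\lambda}^*(1)=\nabla C(\m{x}^*(1)),\quad
\nabla_uH(\m{x}^*,\m{u}^*,\g{\lambda}^*)=\m{0}.
\end{equation}
The first two equations define the costate $\g{\lambda}^*$, and the third is
the minimum principle.
The discrete costate of \cite{HHR} is a polynomial
$\g{\lambda}\in\C{P}_{N-1}^n$ such that
\begin{align}
\dot{\g{\lambda}}(\tau_i)&=
-\nabla_xH(\m{x}(\tau_i),\m{u}_i,\g{\lambda}(\tau_i)),\quad 1\le i<N,
\label{k1}\\
\dot{\g{\lambda}}(1)&=-\nabla_xH(\m{x}(1),\m{u}_N,\g{\lambda}(1))
+[\g{\lambda}(1)-\nabla C(\m{x}(1))]/\omega_N,\label{k2}\\
\m{0}&=\nabla_uH(\m{x}(\tau_i),\m{u}_i,\g{\lambda}(\tau_i)),\quad 1\le i\le N.
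\label{k3}
\end{align}
The one remaining optimality condition in \cite{HHR} only defines the
multiplier of the initial condition to be $\g{\lambda}(-1)$.

Our assumptions are those of \cite{HHR}, except that $\eta=2$ is allowed.
\smallskip
\begin{itemize}
\item[(A1)]
Both $\m{x}^*$ and $\g{\lambda}^*$ are of class $\C{C}^{\eta+1}$,
where $\eta\ge2$ is an integer.
\item[(A2)]
There is an $\alpha>0$ such that all eigenvalues of $\nabla^2C(\m{x}^*(1))$ and
of $\nabla^2_{(x,u)}H(\m{x}^*(t),\m{u}^*(t),\g{\lambda}^*(t))$, $t\in[-1,1]$,
exceed $\alpha$.
\item[(A3)]
For each $t\in[-1,1]$, every absolute row sum and every absolute column sum of
$\m{A}(t):=\nabla_x\m{f}(\m{x}^*(t),\m{u}^*(t))$ is at most $1/4$.
\end{itemize}
\smallskip
The error of a discrete solution $(\m{x}^N,\m{u}^N,\g{\lambda}^N)$ is measured
by
\[
E_N=\max\Big\{\|\m{x}^N-\m{x}^*\|_\infty,\;
\max_{1\le i\le N}|\m{u}_i^N-\m{u}^*(\tau_i)|,\;
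\|\g{\lambda}^N-\g{\lambda}^*\|_\infty\Big\},
\]
where $\|\cdot\|_\infty$ is the maximum of the Euclidean norm over $[-1,1]$.
\smallskip

\begin{theorem}\label{main}
Let $(\m{x}^*,\m{u}^*)$ be a local minimizer of $(\ref{P})$ as above, and
suppose that {\rm (A1)--(A3)} hold.
For all large $N$, problem $(\ref{D})$ has a strict local minimizer
$(\m{x}^N,\m{u}^N)$, with a unique associated
$\g{\lambda}^N\in\C{P}_{N-1}^n$ satisfying $(\ref{k1})$--$(\ref{k3})$,
such that
\begin{equation}\label{rate}
E_N\le cN^{1-\eta}
\end{equation}
with $c$ independent of $N$.
\end{theorem}
\smallskip

The error in \cite[Thm.~1.1]{HHR} is taken only at the collocation points and
at $-1$, so it is at most $E_N$.
Theorem~\ref{main} therefore contains that result, gains a factor of $N$, and
does not assume (P1)--(P4).
A change of test functions gives a further improvement, which is not needed
for Theorem~\ref{main}.
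\smallskip

\begin{theorem}\label{refined}
Under {\rm (A1)} and {\rm (A2)}, without {\rm (A3)}, the conclusions of
Theorem~$\ref{main}$ hold with $E_N\le cN^{-\eta}$.
\end{theorem}
\smallskip

Section~\ref{setting} introduces the Lagrangian, and Section~\ref{residual}
chooses the centers of the two balls.
Section~\ref{omega} estimates the distance from the saddle point to the
centers, and Section~\ref{infty} deduces Theorem~\ref{main}.
Theorem~\ref{refined} is proved in the Appendix.

{\bf Notation.}
The Euclidean norm and the matrix norm it induces are both written $|\cdot|$.
A discrete control is viewed as the function $\m{u}(\tau_i)=\m{u}_i$.
For vector functions defined at the collocation points, set
\[
\langle\m{a},\m{b}\rangle=\sum_{i=1}^N\omega_i\,\m{a}(\tau_i)\tr\m{b}(\tau_i),
\qquad \|\m{a}\|_\omega^2=\langle\m{a},\m{a}\rangle .
\]
The weights sum to 2, so $\|\m{a}\|_\omega\le\sqrt2\max_i|\m{a}(\tau_i)|$.
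We put $\C{Z}=\{\m{z}\in\C{P}_N^n:\m{z}(-1)=\m{0}\}$.
The Legendre polynomial $P_k$ is normalized by $P_k(1)=1$, so that
$|P_k|\le1$ on $[-1,1]$ and $\int_{-1}^1P_k^2=1/(k+\frac12)$.
The letter $c$ stands for constants that may depend on the control problem and
on $\eta$, but not on $N$.

\section{Abstract setting}\label{setting}
We begin with three known consequences of the exactness of the quadrature.
The first is a classical inverse inequality.
The second is the polynomial form of the bounds in (P1) and (P2); compare the
appendices of \cite{hp,Gauss}.
\smallskip

\begin{lemma}\label{quad}
Let $\m{p}\in\C{P}_{N-1}^n$ and $\m{z}\in\C{Z}$, and let $\m{a}$ be any vector
function on the collocation points. Then
\begin{gather}
\|\m{p}\|_\infty\le N\|\m{p}\|_\omega,\qquad
\max_i|\m{a}(\tau_i)|\le N\|\m{a}\|_\omega,\label{inverse}\\
\|\m{z}\|_\infty\le\sqrt2\,\|\dot{\m{z}}\|_\omega,\qquad
\|\m{z}\|_\omega\le2\|\dot{\m{z}}\|_\omega,\label{poincare}\\
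\langle\m{p},\dot{\m{z}}\rangle+\langle\dot{\m{p}},\m{z}\rangle
=\m{p}(1)\tr\m{z}(1).\label{parts}
\end{gather}
\end{lemma}

\begin{proof}
On polynomials of degree at most $N-1$, the $\omega$-norm equals the $L^2$
norm.
If $\m{p}=\sum_{k<N}\m{b}_kP_k$, the Schwarz inequality gives
\[
\|\m{p}\|_\infty^2\le\Big(\sum_{k<N}|\m{b}_k|\Big)^2
\le\sum_{k<N}(k+\tfrac12)\cdot\sum_{k<N}\frac{|\m{b}_k|^2}{k+\frac12}
=\frac{N^2}{2}\|\m{p}\|_\omega^2 .
\]
This holds in any dimension, and applying it to the polynomial of degree at
most $N-1$ with values $\m{a}(\tau_i)$ completes (\ref{inverse}).
Next,
$\|\m{z}\|_\infty\le\int_{-1}^1|\dot{\m{z}}|\le\sqrt2\,\|\dot{\m{z}}\|_{L^2}$,
which yields (\ref{poincare}).
The left side of (\ref{parts}) is the quadrature of the derivative of
$\m{p}\tr\m{z}$, and this derivative has degree at most $2N-2$.
\end{proof}
\smallskip

Let $\C{W}$ be the affine space of pairs
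$\m{w}=(\m{x},\m{u})\in\C{P}_N^n\times\mathbb{R}^{mN}$ with
$\m{x}(-1)=\m{x}_0$.
Its directions $\m{h}=(\m{z},\m{v})\in\C{Z}\times\mathbb{R}^{mN}$ carry the
norm given by
\[
\|\m{h}\|^2=|\m{z}(1)|^2+\|\m{z}\|_\omega^2+\|\m{v}\|_\omega^2,
\]
and we abbreviate $\|(\m{z},\m{0})\|$ to $\|\m{z}\|$.
For $\m{w}\in\C{W}$ and $\g{\lambda}\in\C{P}_{N-1}^n$, the Lagrangian of
(\ref{D}) is
\[
L(\m{w},\g{\lambda})=C(\m{x}(1))+
\langle\g{\lambda},\m{f}(\m{x},\m{u})-\dot{\m{x}}\rangle .
\]
It is affine in $\g{\lambda}$.
Denote derivatives with respect to $\m{w}$ by primes.
Using (\ref{parts}), we find
\begin{align}
L'(\m{w},\g{\lambda})[\m{h}]&=
[\nabla C(\m{x}(1))-\g{\lambda}(1)]\tr\m{z}(1)
+\langle\dot{\g{\lambda}}+\nabla_xH,\m{z}\rangle
+\langle\nabla_uH,\m{v}\rangle,\label{L1}\\
L''(\m{w},\g{\lambda})[\m{h},\m{h}]&=
\m{z}(1)\tr\nabla^2C(\m{x}(1))\m{z}(1)
+\langle\m{h},(\nabla^2_{(x,u)}H)\m{h}\rangle,\label{L2}
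\end{align}
where the derivatives of $H$ are evaluated at $(\m{x},\m{u},\g{\lambda})$.
The values $\m{z}(\tau_i)$ and $\m{v}_i$ can be chosen freely, so
$L'(\m{w},\g{\lambda})=0$ is exactly the system (\ref{k1})--(\ref{k3}).

Existence will come from the finite dimensional minimax theorem
\cite[Cor.~37.6.2]{Rockafellar}.
\smallskip

\begin{proposition}\label{minimax}
Let $\C{K}$ and $\C{M}$ be nonempty compact convex sets in finite dimensional
spaces.
If $L:\C{K}\times\C{M}\to\mathbb{R}$ is continuous, convex in its first
argument, and concave in its second, then some
$(\m{w},\g{\lambda})\in\C{K}\times\C{M}$ satisfies
\begin{equation}\label{saddle}
L(\m{w},\tilde{\g{\lambda}})\le L(\m{w},\g{\lambda})\le
L(\tilde{\m{w}},\g{\lambda})\quad\mbox{for all }
(\tilde{\m{w}},\tilde{\g{\lambda}})\in\C{K}\times\C{M}.
\end{equation}
\end{proposition}

\section{Analysis of the residual}\label{residual}
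From now on, $\delta=N^{-\eta}$.
Jackson's theorem \cite[Sect.~1.1]{Rivlin} states that for
$g\in\C{C}^\eta[-1,1]$ and $k>\eta$, some polynomial $p$ of degree at most $k$
satisfies $\|g-p\|_\infty\le c_\eta k^{-\eta}\|g^{(\eta)}\|_\infty$, where
$c_\eta$ depends only on $\eta$.
Apply it to the components of $\dot{\m{x}}^*$ with $k=N-1$ and to those of
$\dot{\g{\lambda}}^*$ with $k=N-2$.
Integrating from $-1$, with initial values $\m{x}_0$ and $\g{\lambda}^*(-1)$,
we obtain $\bar{\m{x}}\in\C{P}_N^n$ and $\bar{\g{\lambda}}\in\C{P}_{N-1}^n$
with
\begin{equation}\label{approx}
\|\bar{\m{x}}-\m{x}^*\|_\infty+\|\dot{\bar{\m{x}}}-\dot{\m{x}}^*\|_\infty+
\|\bar{\g{\lambda}}-\g{\lambda}^*\|_\infty+
\|\dot{\bar{\g{\lambda}}}-\dot{\g{\lambda}}^*\|_\infty\le c\delta .
\end{equation}
Set $\bar{\m{u}}_i=\m{u}^*(\tau_i)$ and
$\bar{\m{w}}=(\bar{\m{x}},\bar{\m{u}})\in\C{W}$.
\smallskip

\begin{lemma}\label{res}
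If {\rm (A1)} holds, then for large $N$ and every direction $\m{h}$,
\[
\|\m{f}(\bar{\m{x}},\bar{\m{u}})-\dot{\bar{\m{x}}}\|_\omega\le c\delta
\quad\mbox{and}\quad
|L'(\bar{\m{w}},\bar{\g{\lambda}})[\m{h}]|\le c\delta\|\m{h}\| .
\]
\end{lemma}

\begin{proof}
By (\ref{P}) and (\ref{pmp}), the four expressions
\[
\m{f}(\m{x},\m{u})-\dot{\m{x}},\qquad \nabla C(\m{x}(1))-\g{\lambda}(1),\qquad
\dot{\g{\lambda}}+\nabla_xH,\qquad \nabla_uH
\]
vanish at $(\m{x}^*,\m{u}^*,\g{\lambda}^*)$.
The functions $\m{f}$, $\nabla\m{f}$, and $\nabla C$ are bounded and Lipschitz
on the balls of radius $\rho$ in the standing hypotheses, uniformly in $t$.
By (\ref{approx}), the same expressions evaluated at
$(\bar{\m{x}},\bar{\m{u}},\bar{\g{\lambda}})$ have norm at most $c\delta$ at
every collocation point.
The first bound follows at once, and the second follows from (\ref{L1}) and
the Schwarz inequality.
\end{proof}

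\section{$\omega$-norm bounds for the saddle point}\label{omega}
By (A2), continuity, and compactness of $[-1,1]$, there are $\sigma\in(0,\rho)$
and $\beta>0$ such that the eigenvalues of $\nabla^2C$ on
$\C{B}_\sigma(\m{x}^*(1))$, and those of $\nabla^2_{(x,u)}H$ on
\begin{equation}\label{tube}
\C{B}_\sigma(\m{x}^*(t),\m{u}^*(t))\times\C{B}_\sigma(\g{\lambda}^*(t)),
\qquad t\in[-1,1],
\end{equation}
lie in $[\alpha/2,\beta]$.
Put $r=\sigma/(2N)$ and define
\[
\C{K}=\{\m{w}\in\C{W}:\|\m{w}-\bar{\m{w}}\|\le r\},\qquad
\C{M}=\{\g{\lambda}\in\C{P}_{N-1}^n:
\|\g{\lambda}-\bar{\g{\lambda}}\|_\omega\le r\}.
\]
Since $\eta\ge2$, we have $\delta/r\to0$ as $N\to\infty$.

By (\ref{inverse}), the members of $\C{K}$ and $\C{M}$ differ from the
respective centers by at most $\sigma/2$ at each $\tau_i$, including
$\tau_N=1$.
For large $N$, (\ref{approx}) then places their values at $\tau_i$ in the set
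(\ref{tube}) with $t=\tau_i$.
Hence (\ref{L2}) gives
\begin{equation}\label{convex}
\frac{\alpha}{2}\|\m{h}\|^2\le L''[\m{h},\m{h}]\le\beta\|\m{h}\|^2
\quad\mbox{on }\C{K}\times\C{M},
\end{equation}
and Proposition~\ref{minimax} applies.
For the rest of the paper, $(\m{w},\g{\lambda})$ with $\m{w}=(\m{x},\m{u})$
is a saddle point of $L$ on $\C{K}\times\C{M}$, and
\[
e=\|\m{w}-\bar{\m{w}}\|,\qquad
\g{\mu}=\g{\lambda}-\bar{\g{\lambda}},\qquad d=\|\g{\mu}\|_\omega .
\]
Convexity alone keeps $\m{w}$ off the boundary of $\C{K}$.
\smallskip

\begin{lemma}\label{primal}
If {\rm (A1)} and {\rm (A2)} hold, then for large $N$,
\begin{equation}\label{energy}
e^2\le c\delta(e+d)\quad\mbox{and}\quad L'(\m{w},\g{\lambda})=0 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{saddle}), $L(\m{w},\bar{\g{\lambda}})\le L(\bar{\m{w}},\g{\lambda})$.
Subtract $L(\bar{\m{w}},\bar{\g{\lambda}})$ from both sides.
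Taylor's theorem, (\ref{convex}), and Lemma~\ref{res} give
\begin{align*}
\frac{\alpha}{4}e^2-c\delta e
&\le L(\m{w},\bar{\g{\lambda}})-L(\bar{\m{w}},\bar{\g{\lambda}})\\
&\le L(\bar{\m{w}},\g{\lambda})-L(\bar{\m{w}},\bar{\g{\lambda}})
=\langle\g{\mu},\m{f}(\bar{\m{x}},\bar{\m{u}})-\dot{\bar{\m{x}}}\rangle
\le c\delta d ,
\end{align*}
which proves the inequality in (\ref{energy}).
Since $e\le r$ and $d\le r$, it follows that $(e/r)^2\le c\delta/r\to0$.
For large $N$, the minimizer $\m{w}$ of $L(\cdot,\g{\lambda})$ over $\C{K}$ is
therefore an interior point of $\C{K}$ in $\C{W}$, and the derivative vanishes
there.
\end{proof}
\smallskip

We now test the equation $L'(\m{w},\g{\lambda})=0$ against the integral of
$\g{\mu}$.
\smallskip

\begin{lemma}\label{dual}
If {\rm (A1)--(A3)} hold, then $e+d\le c\delta$ for large $N$.
\end{lemma}

\begin{proof}
Let $\m{z}\in\C{Z}$ and $\m{h}=(\m{z},\m{0})$.
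From the definition of $L$ and from $L'(\m{w},\g{\lambda})=0$,
\begin{align*}
\langle\g{\mu},\dot{\m{z}}-\nabla_x\m{f}(\bar{\m{x}},\bar{\m{u}})\m{z}\rangle
&=L'(\bar{\m{w}},\bar{\g{\lambda}})[\m{h}]-L'(\bar{\m{w}},\g{\lambda})[\m{h}]\\
&=L'(\bar{\m{w}},\bar{\g{\lambda}})[\m{h}]
+\big(L'(\m{w},\g{\lambda})-L'(\bar{\m{w}},\g{\lambda})\big)[\m{h}].
\end{align*}
By Lemma~\ref{res} and (\ref{convex}), this is at most
$(c\delta+\beta e)\|\m{z}\|$ in absolute value.
Replacing $\nabla_x\m{f}(\bar{\m{x}},\bar{\m{u}})$ by $\m{A}$ changes the left
side by at most $c\delta d\|\m{z}\|$, and $d\le\sigma$.
Thus
\begin{equation}\label{adjoint}
|\langle\g{\mu},\dot{\m{z}}-\m{A}\m{z}\rangle|\le c(\delta+e)\|\m{z}\|
\quad\mbox{for all }\m{z}\in\C{Z}.
\end{equation}

The square of the spectral norm is at most the largest absolute row sum times
the largest absolute column sum, so (A3) gives $|\m{A}(t)|\le1/4$.
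For any $\m{p}\in\C{P}_{N-1}^n$, it follows from (\ref{poincare}) that the
element $\m{z}(t)=\int_{-1}^t\m{p}$ of $\C{Z}$ satisfies
\begin{equation}\label{test}
\langle\m{p},\dot{\m{z}}-\m{A}\m{z}\rangle\ge\tfrac12\|\m{p}\|_\omega^2
\quad\mbox{and}\quad \|\m{z}\|\le c\|\m{p}\|_\omega .
\end{equation}
Take $\m{p}=\g{\mu}$ and insert this $\m{z}$ in (\ref{adjoint}) to get
$d\le c(\delta+e)$.
Then (\ref{energy}) becomes $e^2\le c\delta(\delta+e)$.
Hence $e\le c\delta$, and in turn $d\le c\delta$.
\end{proof}

\section{$\infty$-norm bounds}\label{infty}
We prove Theorem~\ref{main} by showing that, for large $N$, the saddle point
$(\m{x},\m{u},\g{\lambda})$ can be taken as
$(\m{x}^N,\m{u}^N,\g{\lambda}^N)$.

By Lemma~\ref{dual}, $d\le c\delta<r$.
The affine function $L(\m{w},\cdot)$ thus attains its maximum over $\C{M}$ at
an interior point, so it is constant.
In other words,
$\langle\m{p},\m{f}(\m{x},\m{u})-\dot{\m{x}}\rangle=0$ for all
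$\m{p}\in\C{P}_{N-1}^n$.
Since the values $\m{p}(\tau_i)$ are arbitrary, $\m{w}$ is feasible in
(\ref{D}).
By Lemma~\ref{primal}, $L'(\m{w},\g{\lambda})=0$, which is
(\ref{k1})--(\ref{k3}).
For any feasible $\tilde{\m{w}}=(\tilde{\m{x}},\tilde{\m{u}})\in\C{K}$,
(\ref{convex}) gives
\[
C(\tilde{\m{x}}(1))-C(\m{x}(1))
=L(\tilde{\m{w}},\g{\lambda})-L(\m{w},\g{\lambda})
\ge\frac{\alpha}{4}\|\tilde{\m{w}}-\m{w}\|^2 .
\]
As $\C{K}$ is a neighborhood of $\m{w}$ in $\C{W}$, the pair $\m{w}$ is a strict
local minimizer of (\ref{D}).

By (\ref{poincare}), feasibility, the Lipschitz continuity of $\m{f}$, and
Lemmas~\ref{res} and~\ref{dual},
\begin{equation}\label{state}
\|\m{x}-\bar{\m{x}}\|_\infty\le
\sqrt2\,\|\m{f}(\m{x},\m{u})-\dot{\bar{\m{x}}}\|_\omega
\le c(e+\delta)\le c\delta .
\end{equation}
By (\ref{inverse}) and Lemma~\ref{dual},
\[
\max_i|\m{u}_i-\m{u}^*(\tau_i)|+\|\g{\lambda}-\bar{\g{\lambda}}\|_\infty
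\le N(e+d)\le cN\delta .
\]
Together with (\ref{approx}), these two bounds give (\ref{rate}).

Finally, let $\m{p}$ be the difference of two solutions in $\C{P}_{N-1}^n$ of
(\ref{k1})--(\ref{k3}) for this $(\m{x},\m{u})$.
Subtracting the two equations $L'=0$ gives
$\langle\m{p},\dot{\m{z}}-\nabla_x\m{f}(\m{x},\m{u})\m{z}\rangle=0$ for all
$\m{z}\in\C{Z}$.
At the collocation points, $|\nabla_x\m{f}(\m{x},\m{u})-\m{A}|\le cN\delta$,
so (\ref{test}) yields
$\frac12\|\m{p}\|_\omega^2\le cN\delta\|\m{p}\|_\omega^2$.
Since $N\delta\to0$, we have $\m{p}=\m{0}$ for large $N$, and
Theorem~\ref{main} is proved.

\section{Conclusions}
Under the smoothness, convexity, and Jacobian assumptions (A1)--(A3), the
convergence theorem of \cite{HHR} follows from a saddle point of the Lagrangian
over balls whose radius is of order $1/N$.
This radius is small enough for the Lagrangian to be convex, and large enough,
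compared with the approximation error $N^{-\eta}$, for the saddle point to be
interior.
The argument depends on the pointwise convexity in (A2).
We have not treated the control constraints, Sobolev regularity, or $hp$ meshes
of \cite{hp}, and we have not tracked how the constants depend on $\eta$.

\section{Appendix}
This section proves Theorem~\ref{refined}.
Assumption (A3) was used only to find, for a given $\m{p}$, some
$\m{z}\in\C{Z}$ satisfying (\ref{test}).
In general such a $\m{z}$ can be found by approximating the solution of a
differential equation, in the spirit of Schatz's argument for Galerkin
methods \cite{Schatz}.
We use the following form of Jackson's theorem \cite[Sect.~1.1]{Rivlin}:
for $k\ge1$, a continuous real function $g$ on $[-1,1]$ is within
$6\max_{|s-t|\le1/k}|g(s)-g(t)|$, in the sup-norm, of a polynomial of degree at
most $k$.
\smallskip

\begin{proposition}\label{noA3}
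Let $\m{A}$ be any continuous $n$ by $n$ matrix function on $[-1,1]$.
There are $c$ and $N_0$ such that, for $N\ge N_0$ and every
$\m{p}\in\C{P}_{N-1}^n$, some $\m{z}\in\C{Z}$ satisfies $(\ref{test})$.
\end{proposition}

\begin{proof}
By scaling, assume that $\|\m{p}\|_\omega=\|\m{p}\|_{L^2}=1$.
Let $\m{y}$ solve $\dot{\m{y}}=\m{A}\m{y}+\m{p}$ with $\m{y}(-1)=\m{0}$.
Gronwall's inequality gives $\|\m{y}\|_\infty\le c$.
Hence $\|\dot{\m{y}}\|_{L^2}\le c$ and
$|\m{y}(s)-\m{y}(t)|\le c|s-t|^{1/2}$.
Since $\m{A}$ is uniformly continuous, Jackson's theorem provides
$\m{q}\in\C{P}_{N-1}^n$ with $\|\m{q}-\m{A}\m{y}\|_\infty\le\varepsilon_N$,
where $\varepsilon_N\to0$ and $\varepsilon_N$ does not depend on $\m{p}$.

Set $\m{z}(t)=\int_{-1}^t(\m{p}+\m{q})$.
Then $\dot{\m{z}}-\dot{\m{y}}=\m{q}-\m{A}\m{y}$, so
$\|\m{z}-\m{y}\|_\infty\le2\varepsilon_N$ and $\|\m{z}\|\le c$.
Moreover,
\[
\dot{\m{z}}-\m{A}\m{z}=\m{p}+(\m{q}-\m{A}\m{y})+\m{A}(\m{y}-\m{z}).
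\]
Thus $\langle\m{p},\dot{\m{z}}-\m{A}\m{z}\rangle\ge1-c\varepsilon_N\ge1/2$ for
large $N$.
\end{proof}
\smallskip

The factor $N$ lost in (\ref{inverse}) is recovered by testing against the
integral of the Legendre reproducing kernel.
The next bound plays the role of (P4) in \cite{HHR}, with a larger constant;
see also \cite{CDHY}.
\smallskip

\begin{proposition}\label{kernel}
Let $N\ge3$ and $\m{p}\in\C{P}_{N-1}^n$.
If $|\langle\m{p},\dot{\m{z}}\rangle|\le\gamma\|\m{z}\|$ for all
$\m{z}\in\C{Z}$, then $\|\m{p}\|_\infty\le3\gamma$.
\end{proposition}

\begin{proof}
Fix $t\in[-1,1]$, and define a scalar polynomial $\zeta$ by
\[
\zeta(-1)=0,\qquad \dot\zeta(s)=\sum_{k<N}(k+\tfrac12)P_k(t)P_k(s).
\]
Then $\int_{-1}^1\dot\zeta Q=Q(t)$ for each polynomial $Q$ of degree at most
$N-1$.
The choice $Q=1$ gives $\zeta(1)=1$.
Since $(2k+1)\int_{-1}^sP_k=P_{k+1}(s)-P_{k-1}(s)$ for $k\ge1$, we can write
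\begin{equation}\label{split}
\zeta=\phi+\tfrac12P_{N-2}(t)P_{N-1}+\tfrac12P_{N-1}(t)P_N,
\qquad \deg\phi\le N-2 .
\end{equation}
With $Q(s)=\int_s^1\phi$, orthogonality and integration by parts give
\[
\|\phi\|_{L^2}^2=\int_{-1}^1\zeta\phi=\int_{-1}^1\dot\zeta Q
=\int_t^1\phi\le\sqrt2\,\|\phi\|_{L^2}.
\]
Thus $\|\phi\|_\omega=\|\phi\|_{L^2}\le\sqrt2$.
By (\ref{split}), $\|\zeta-\phi\|_\infty\le1$, so $\|\zeta\|_\omega\le2\sqrt2$.
For any unit vector $\m{b}\in\mathbb{R}^n$, the test function
$\m{z}=\zeta\m{b}$ therefore has $\|\m{z}\|^2\le1+8$.
Exactness of the quadrature gives
$\m{b}\tr\m{p}(t)=\langle\m{p},\dot{\m{z}}\rangle\le3\gamma$.
\end{proof}
\smallskip

To prove Theorem~\ref{refined}, use Proposition~\ref{noA3} to supply
(\ref{test}).
All the conclusions of Sections~\ref{omega} and~\ref{infty} then hold under
(A1) and (A2) alone.
In particular, $e+d\le c\delta$, and (\ref{state}) and (\ref{approx}) give
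$\|\m{x}-\m{x}^*\|_\infty\le c\delta$.
By (\ref{adjoint}),
\[
|\langle\g{\mu},\dot{\m{z}}\rangle|\le c(\delta+e+d)\|\m{z}\|
\le c\delta\|\m{z}\|\quad\mbox{for all }\m{z}\in\C{Z},
\]
so Proposition~\ref{kernel} and (\ref{approx}) give
$\|\g{\lambda}-\g{\lambda}^*\|_\infty\le c\delta$.

It remains to bound the control.
On the segment from $\m{u}_i$ to $\m{u}^*(\tau_i)$, the Hessian of
$H(\m{x}(\tau_i),\cdot,\g{\lambda}(\tau_i))$ has eigenvalues at least
$\alpha/2$, because the arguments stay in (\ref{tube}).
Its gradient vanishes at $\m{u}_i$ by (\ref{k3}).
Therefore
\[
\frac{\alpha}{2}|\m{u}_i-\m{u}^*(\tau_i)|\le
|\nabla_uH(\m{x}(\tau_i),\m{u}^*(\tau_i),\g{\lambda}(\tau_i))|\le c\delta ,
\]
where the last step uses (\ref{pmp}) and the bounds just obtained for $\m{x}$
and $\g{\lambda}$.
Hence $E_N\le cN^{-\eta}$, which proves Theorem~\ref{refined}.

\end{document}
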